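# On the Price of Zero Conditional Bias in Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Standard best-arm identification algorithms suffer from the winner's curse: given that an arm is chosen, its sample mean is biased upward. We ask whether the experiment can be designed so that this conditional bias is exactly zero, and at what cost. We construct an algorithm under which the sample mean and the whole empirical CDF of the chosen arm are conditionally unbiased, for all reward distributions. With budget $T$ and sub-Gaussian arms, it errs with probability $O(1/T)$. We prove that this rate is optimal and find the sharp constants for small gaps. An arm with gap $\Delta$ costs $2\Delta^{-2}\log\log(1/\Delta)/T$ in error probability, and $(\epsilon,\delta)$-PAC selection among $K$ arms takes $(K-1)/(\epsilon^2\delta)$ samples. We also determine how much accuracy a small nonzero bias can buy.

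## 1. Introduction

An adaptive experiment often ends with a decision and a number. A firm tests $K$ versions of a service, launches one, and reports that version's average revenue during the test. The number is reported because the version won, so its relevant bias is the bias conditional on winning.

Shin, Rinaldo and Ramdas (2020) showed that a monotonicity condition determines the sign of this bias in a multi-armed bandit (MAB). Under lil'UCB and sequential halving, the winner is biased upward and the losers downward. Shin, Ramdas and Rinaldo (2019a, Section 4.3) had asked whether other identification algorithms also bias the winner upward. These works suggest a question about all algorithms at once: *can an algorithm find the best arm and leave its sample mean conditionally unbiased, and how accurate can it then be?*

To our knowledge this question has not been studied. Russo and Zou (2016) and Shin et al. (2019b) bound the size of the bias from above. Wang, Chen and Lu (2026) find the leading term of the marginal bias for stable index policies. Nie et al. (2018) and Neel and Roth (2018) use randomization to help reduce marginal bias. Work on conditional inference changes the estimator, by using held-out data or a model-based correction (Cohen and Sackrowitz, 1989; Chen and Andrews, 2023; Andrews et al., 2024; Xu et al., 2025). Our results concern the ordinary average of all the winner's rewards, which is what an analyst who does not know the design would compute.

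Our contributions are as follows.

- We prove that zero conditional bias removes the logarithm from the usual change-of-measure inequality (Theorem 3). A second lower bound carries an iterated logarithm and only needs the upward bias to be small (Theorem 4).
- We give an algorithm whose chosen arm has a conditionally unbiased empirical distribution, with no assumption on the rewards (Theorem 5).
- We show that these bounds match, including the leading constants for small gaps, both for a fixed budget and for PAC selection (Corollaries 6 and 7). We then treat small nonzero bias, and show that all conditional and marginal biases can vanish together.

Section 2 sets up the model and Section 3 states the main theorems. Section 4 applies them, and Section 5 lists open problems. Proofs are in the Appendix.

## 2. The Stochastic Bandit Model

### 2.1 Algorithms and the Reward Table

There are $K\ge2$ arms with distributions $P_k$ and means $\mu_k$. Put $\mu^*=\max_k\mu_k$ and $\Delta_k=\mu^*-\mu_k$. The $i$-th pull of arm $k$ reveals the entry $X_{i,k}\sim P_k$ of a table of independent variables. The average of the first $n$ entries of column $k$ is $\bar X_{n,k}$.

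An algorithm samples adaptively, may use external randomness, and stops at an almost surely finite time $\mathcal T$. It then chooses an arm $\kappa$ that it has pulled at least once. It has *budget* $T$ if $\mathcal T\le T$ always. Let $N_k$ be the final number of pulls of arm $k$, and write

$$\hat\mu_k=\bar X_{N_k,k},\qquad \hat E_kf=\frac1{N_k}\sum_{i\le N_k}f(X_{i,k}),\qquad E_kf=\int f\,dP_k .$$

An instance is *Gaussian* if $P_k=N(\mu_k,1)$ for all $k$. It is *sub-Gaussian* if $\mathbb E e^{\lambda(X_{1,k}-\mu_k)}\le e^{\lambda^2/2}$ for all $\lambda$ and $k$. A sequence of algorithms with budgets $T\to\infty$ is *consistent* if $\mathbb P(\Delta_\kappa>0)\to0$ on every Gaussian instance with a unique best arm.

### 2.2 Two Notions of Zero Conditional Bias

On a Gaussian instance $\mu$, the conditional bias is

$$B_k(\mu)=\mathbb E_\mu[\hat\mu_k-\mu_k\mid\kappa=k],$$

taken to be zero if $\mathbb P_\mu(\kappa=k)=0$.

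**Definition.** An algorithm is *curse-free* if $B_k(\mu)=0$ for every $k$ and every Gaussian instance. It is *universally curse-free* if

$$\mathbb E[\hat E_kf\mid\kappa=k]=E_kf$$

for all distributions $P_1,\dots,P_K$, all $k$ with $\mathbb P(\kappa=k)>0$, and all $P_k$-integrable $f$.

Taking $f=\mathbf 1(\cdot\le y)$ shows that the second property covers the empirical CDF. Our lower bounds assume at most the first property, while our main algorithm has the second.

## 3. Reciprocal Sample Sizes and Zero Bias

### 3.1 What Earlier Results Give

We first recall the sign rule in the case that concerns us.

**Proposition 1** (Shin et al., 2020). *Consider an algorithm with a finite budget and $\mathbb P(\kappa=k)>0$. If $\mathbf 1(\kappa=k)/N_k$ is nondecreasing in every $X_{i,k}$, then $\mathbb E[\hat\mu_k\mid\kappa=k]\ge\mu_k$. If it is nonincreasing, the reverse inequality holds.*

Both hypotheses hold only if the event $\{\kappa=k\}$ ignores the rewards of arm $k$. This might suggest that a curse-free algorithm cannot learn.

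However, run any sampling rule for $T$ steps and choose arm $k$ with probability $N_k/T$. Wald's identity gives

$$\mathbb E[(\hat\mu_k-\mu_k)\mathbf 1(\kappa=k)]=\frac1T\,\mathbb E\sum_{i\le N_k}(X_{i,k}-\mu_k)=0 .$$

This choosing rule appears in Bubeck et al. (2011), and the cancellation is Lahiri's (1951) device for ratio estimators. It picks arm $k$ with probability $\mathbb EN_k/T$. By Lai and Robbins (1985), if $\mathbb EN_k$ grows subpolynomially for all suboptimal arms on all Gaussian instances, then it is at least $(2+o(1))\Delta_k^{-2}\log T$. This approach therefore stops at error of order $(\log T)/T$, which turns out not to be optimal.

Our lower bounds start from an identity obtained by differentiating the likelihood. This is a classical way to compute sequential bias (Coad and Woodroofe, 1998).

**Lemma 2.** *Let arm $k$ have density $e^{\theta x-\psi(\theta)}$ with respect to a fixed measure, with $\theta$ in an open interval, and fix the other arms. Let $C$ be an event determined at stopping on which $N_k\ge1$. Then $\Phi(\theta)=\mathbb E_\theta[\mathbf 1(C)/N_k]$ is continuously differentiable, and*

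$$\Phi'(\theta)=\mathbb E_\theta[(\hat\mu_k-\mu_k)\mathbf 1(C)].\tag{1}$$

### 3.2 Lower Bounds on the Error Probability

Write $\mathrm{KL}(\theta,\theta')=\psi(\theta')-\psi(\theta)-(\theta'-\theta)\psi'(\theta)$.

**Theorem 3.** *In the setting of Lemma 2, suppose that the right side of (1) vanishes for all $\theta$. Then for all $\theta,\theta'$ and $s>0$,*

$$\big(\mathrm{KL}(\theta,\theta')+s\big)\,\mathbb P_\theta(C)\ \ge\ \mathbb E_{\theta'}\Big[\mathbf 1(C)\,\frac{1-e^{-sN_k}}{N_k}\Big].\tag{2}$$

*In particular, if $R=\mathbb P_{\theta'}(C)/\mathbb P_\theta(C)>1$, then*

$$\mathbb E_{\theta'}[N_k\mid C]\;\mathrm{KL}(\theta,\theta')\ \ge\ R-1-\log R.\tag{3}$$

For unrestricted algorithms, the corresponding bound grows only like $\log R$ (Kaufmann et al., 2016).

The next bound tolerates any downward bias and some upward bias. Consider Gaussian instances. Fix $k$ and the other arms' means, and let $\mu^\circ$ be the largest of those means. Write $\mathbb P_u$ and $B_k(u)$ for the instance with $\mu_k=\mu^\circ+u$. For a sequence of algorithms with budgets $T\to\infty$, define

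$$L(\Delta)=\limsup_{T\to\infty}\,T\,\mathbb P_{-\Delta}(\kappa=k).$$

**Theorem 4.** *Let $v_T\ge0$ tend to zero, and put*

$$D_T=T\int_{-1}^{v_T}\mathbb P_u(\kappa=k)\,B_k(u)_+\,du,\qquad \alpha=\liminf_{T\to\infty}\big\{\mathbb P_{v_T}(\kappa=k)-D_T\big\}.$$

*Then*

$$\limsup_{\Delta\downarrow0}\frac{\Delta^2L(\Delta)}{\log\log(1/\Delta)}\ \ge\ 2\alpha .$$

The same rate governs the expected sample size of open-ended sequential tests (Farrell, 1964), and hence fixed-confidence identification (Jamieson et al., 2014). Here it governs an error probability at a fixed budget.

### 3.3 A Universally Curse-Free Algorithm

The proportional rule pays for every sample needed to become sure that an arm is bad. Our algorithm pays only for the samples taken until the arm first *looks* bad, as judged by a test of power one (Robbins, 1970). At that moment it chooses the arm with a small probability proportional to its sample size.

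Such a test rejects even the best arm with constant probability. To recover from this, the algorithm averages the test's verdict over reorderings of the data, in the spirit of Blackwell (1947). The averaging leaves the bias unchanged.

The parameters are a boundary $(b_n)_{n\ge1}$, a level $q\in(0,1)$ and a tolerance $\epsilon\ge0$. Put

$$m=\lfloor\sqrt T\rfloor,\qquad M=T-(K-1)m,\qquad c=\frac1{qM},$$

and let $T$ be large enough that $2Kcm\le1$. For $x\in\mathbb R^m$, let

$$V(x)=\min_{n\le m}\Big\{\frac{x_1+\dots+x_n}{n}+b_n\Big\}.$$

Let $V_{k,0}\ge\dots\ge V_{k,m-1}$ be the values of $V$ on the $m$ cyclic shifts of $(X_{1,k},\dots,X_{m,k})$. Let $r_k(z)$ be the fraction of these values that are at least $z$. Define a score and a threshold for each arm by

$$I_k=\min_{0\le i<qm}\Big\{V_{k,i}+\epsilon\Big(\frac i{qm}-\frac12\Big)\Big\},\qquad Z_k=\max_{j\ne k}I_j .$$

For $\epsilon=0$, the score is a quantile of the $V_{k,i}$. Finally, with $\min\emptyset=\infty$, put

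$$\tau_k=\min\{n\le m:\bar X_{n,k}+b_n<Z_k\},\qquad \rho_k=r_k(Z_k),\qquad\rho=\sum_k\rho_k .$$

Thus $\tau_k$ is the time at which the test rejects arm $k$, and $\rho_k$ is the fraction of shifts that it never rejects. The algorithm has three steps.

1. Draw $J$ uniformly from the $K$ arms. Pull every other arm $m$ times, which determines $Z_J$.
2. Pull arm $J$ one sample at a time, up to $m$ times. If its count reaches $\tau_J$, then with probability $Kc\tau_J$ stop at once and choose $J$.
3. If the algorithm has not stopped, every arm has $m$ rewards. Compute
$$p=1-c\sum_k\tau_k\mathbf 1(\tau_k\le m),\qquad n^*=\frac p{c\rho}.$$
Choose $\kappa=k$ with probability $\rho_k/\rho$. Independently, round $n^*$ randomly to an adjacent integer $N$ so that $1/N$ has mean $1/n^*$. Pull arm $\kappa$ until it has $N$ rewards.

To state the guarantee, let $h(x)=\min\{1,(\tfrac12+x/\epsilon)_+\}$ if $\epsilon>0$, and $h(x)=\mathbf 1(x\ge0)$ if $\epsilon=0$.

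**Theorem 5.** *(a) The algorithm is well defined, has budget $T$, and is universally curse-free.*

*(b) Suppose that $b_n\ge\epsilon/2$ and $b_n\to\epsilon/2$. Suppose also that, for some $q'>q$, the running averages $\bar\xi_n$ of every centered sub-Gaussian i.i.d. sequence satisfy*

$$\mathbb P(\bar\xi_n+b_n\ge-x\text{ for all }n)\ge q'h(x)\qquad\text{for }|x|\le\epsilon/2.\tag{4}$$

*Fix $\eta>0$ and $\Delta>\eta+\epsilon/2$, and let $\sigma_k=\min\{n\ge1:\bar X_{n,k}+b_n<\mu^*-\eta\}$. Then, as $T\to\infty$,*

$$T\,\mathbb P(\kappa=k)\le(1+o(1))\,\frac{\mathbb E\sigma_k}q,$$

*uniformly over sub-Gaussian instances and arms with $\Delta_k\ge\Delta$.*

**Remark.** The algorithm takes $O(KT)$ arithmetic operations. Unused pulls can be spent on an arm other than $\kappa$, so the theorem also holds at a fixed horizon.

## 4. Applications

### 4.1 Best-Arm Identification: (i) Fixed Budget

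Uniform sampling followed by choosing the largest sample mean has exponentially small error. Without the winner's curse, the optimal rate is $1/T$.

**Corollary 6.** *(a) Every consistent curse-free sequence satisfies, on every Gaussian instance and for every suboptimal arm,*

$$\liminf_{T\to\infty}T\,\mathbb P_\mu(\kappa=k)\ge\frac2{\Delta_k^2}.$$

*(b) Every consistent sequence with $B_k\le0$ on all Gaussian instances satisfies*

$$\limsup_{\Delta\downarrow0}\frac{\Delta^2L(\Delta)}{\log\log(1/\Delta)}\ge2 .$$

*(c) For every $\gamma>0$ there are a universally curse-free sequence and a finite function $H$ on $(0,\infty)$ such that, on every sub-Gaussian instance and for every suboptimal arm,*

$$\limsup_{T\to\infty}T\,\mathbb P(\kappa=k)\le H(\Delta_k),\qquad\text{and}\qquad\limsup_{\Delta\downarrow0}\frac{\Delta^2H(\Delta)}{\log\log(1/\Delta)}\le2+\gamma .$$

This gives a threshold for the question of Shin et al. (2019a). Any sequence whose error is $o(1/T)$ on all Gaussian instances has, for all large $T$, positive conditional bias on some instance. At error $O(1/T)$ the bias can vanish everywhere.

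### 4.2 Best-Arm Identification: (ii) PAC Selection

An algorithm is *$(\epsilon,\delta)$-PAC* on a class of instances if $\mathbb P(\Delta_\kappa\ge\epsilon)\le\delta$ throughout the class. Ordinarily, $O(K\epsilon^{-2}\log(1/\delta))$ samples suffice (Even-Dar et al., 2006).

**Corollary 7.** *(a) Every curse-free algorithm that is $(\epsilon,\delta)$-PAC on Gaussian instances satisfies*

$$\sup_\mu\mathbb E_\mu\mathcal T\ \ge\ \frac{(K-1)(1-\delta)^3}{\epsilon^2\delta}-\frac{2\log(1/\delta)}{\epsilon^2}.$$

*(b) Fix $\gamma>0$. For all $\epsilon<\epsilon_0(\gamma)$ and $\delta<\delta_0(\epsilon,\gamma,K)$, some universally curse-free algorithm with budget at most*

$$(1+\gamma)\,\frac{K-1}{\epsilon^2\delta}$$

*is $(\epsilon,\delta)$-PAC on sub-Gaussian instances.*

### 4.3 Small Versus Zero Conditional Bias

The cost persists when exact unbiasedness is relaxed. For a sequence of algorithms, let $\beta_T=\sup_{k,\mu}B_k(\mu)_+$. Let $\Delta_{\min}$ be the smallest positive gap of an instance. All instances in this subsection are Gaussian.

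**Corollary 8.** *(a) Suppose that $\mathbb P_\mu(\Delta_\kappa>0)\le A/(T\Delta_{\min}^2)$ for all large $T$ and all instances with a unique best arm. Then*

$$\liminf_{T\to\infty}\sqrt T\,\beta_T\ge\frac1{7\sqrt A}.$$

*(b) Let $\bar\beta_T\to0$ with $T\bar\beta_T/\log T\to\infty$. Every consistent sequence with $\beta_T\le\bar\beta_T$ satisfies, on every instance and for every suboptimal arm,*

$$\mathbb P_\mu(\kappa=k)\ge\exp\{-(1+o(1))\,T\bar\beta_T\Delta_k\}.$$

*One such sequence attains this bound on all instances.*

By (a), an algorithm that merely matches Chebyshev's bound for uniform sampling already has bias of order at least $T^{-1/2}$. The sequence in (b) chooses by the exponential mechanism (McSherry and Talwar, 2007). Equivalently, it adds Gumbel noise, as Nie et al. (2018) do for sampling.

### 4.4 Conditional and Marginal Biases of All Arms

For bounded rewards, the losers' biases can be removed at the same rate in $T$.

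**Proposition 9.** *For rewards in $[0,1]$ and all large $T$, there is an algorithm with budget $T$ such that*

$$\mathbb E[\hat E_jf\mid\kappa=k]=E_jf$$

*for all $j$, all $k$ with $\mathbb P(\kappa=k)>0$, and all $P_j$-integrable $f$. For an absolute constant $C_0$ and every suboptimal arm,*

$$\limsup_{T\to\infty}T\,\mathbb P(\kappa=k)\le C_0K\Delta_k^{-2}\log\big(K\log(3/\Delta_k)\big).$$

Every arm's empirical CDF is then unbiased marginally, given that the arm wins, and given that it loses. Theorem 3 for Bernoulli arms shows that the order $1/T$ is again optimal.

## 5. Summary

The winner's curse can be removed exactly by design. The price is an error probability of order $1/T$, or a sample complexity linear in $1/\delta$. Two questions remain open.

- Our constants are sharp as the gap or tolerance tends to zero. We do not know the exact constant at a fixed gap, or the best constant in Proposition 9.
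- Corollary 7 uses a known tolerance. We have not determined the gap-dependent sample complexity of curse-free algorithms that, like lil'UCB, must find the exact best arm with confidence $1-\delta$.

## Appendix A. Proofs

### A.1 Proofs of Lemma 2 and Theorem 3

Write $N=N_k$. The event $C\cap\{N=n\}$ depends on column $k$ only through its first $n$ entries. Differentiating their joint density gives

$$\frac d{d\theta}\,\frac{\mathbb P_\theta(C,N=n)}n=\mathbb E_\theta[\mathbf 1(C,N=n)(\bar X_{n,k}-\mu_k)].$$

Summed over $n\ge n_0$, the absolute values of these derivatives are at most

$$\mathbb E_\theta\sup_{n\ge n_0}|\bar X_{n,k}-\mu_k|\le2\sqrt{\psi''(\theta)/n_0},$$

by Doob's $L^2$ inequality for the reverse martingale of averages. The differentiated series therefore converges locally uniformly, which proves Lemma 2.

Under the hypothesis of Theorem 3, $\Phi$ is constant. The likelihood ratio of $\theta'$ to $\theta$ on the observed rewards is $\Lambda$, where

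$$\frac{\log\Lambda}{N}=(\theta'-\theta)\hat\mu_k-\psi(\theta')+\psi(\theta).$$

Conditional unbiasedness at $\theta$ gives $\mathbb E_\theta[\mathbf 1(C)N^{-1}\log\Lambda]=-\mathrm{KL}(\theta,\theta')\,\mathbb P_\theta(C)$. Since $e^x\ge1+x$,

$$\mathbb E_{\theta'}\Big[\mathbf 1(C)\frac{e^{-sN}}N\Big]=\mathbb E_\theta\Big[\mathbf 1(C)\frac{e^{\log\Lambda-sN}}N\Big]\ge\Phi(\theta)-\big(\mathrm{KL}(\theta,\theta')+s\big)\mathbb P_\theta(C).$$

Replacing $\Phi(\theta)$ by $\Phi(\theta')$ yields (2).

The function $g_s(n)=(1-e^{-sn})/n=\int_0^se^{-tn}dt$ is convex and decreasing. Put $\bar n=\mathbb E_{\theta'}[N\mid C]$, which we may assume finite. Jensen's inequality turns (2) into $\mathrm{KL}(\theta,\theta')+s\ge R\,g_s(\bar n)$. Taking $s=(\log R)/\bar n$ gives (3). ∎

### A.2 Proof of Theorem 4

We may assume that $\alpha>0$ and that $L$ is finite on $(0,\Delta_0]$ for some $\Delta_0<1$, since otherwise there is nothing to prove. In particular, $D_T\le1$ for large $T$. Write $C=\{\kappa=k\}$, $N=N_k$ and $S=N(\hat\mu_k-\mu^\circ)$.

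*Step 1: reweighted laws.* Define measures on pairs $(n,x)\in\mathbb N\times\mathbb R$ by

$$\nu_u^T(Q)=T\,\mathbb E_u\big[\mathbf 1(C)\,\mathbf 1\{(N,S)\in Q\}/N\big].$$

They satisfy

$$d\nu_u^T=\ell_u\,d\nu_0^T\quad\text{with }\ \ell_u(n,x)=e^{ux-u^2n/2},\qquad\int n\,d\nu_u^T=T\,\mathbb P_u(C).$$

Write $|\cdot|$ for total mass. By Lemma 2,

$$|\nu_v^T|\le|\nu_u^T|+D_T\qquad\text{for }-1\le u\le v\le v_T.\tag{5}$$

Also $|\nu_{-\Delta_0}^T|\le T\mathbb P_{-\Delta_0}(C)$. For large $T$ we therefore have $|\nu_u^T|\le G:=L(\Delta_0)+2$ for all $u\in[-\Delta_0,v_T]$.

Pass to a subsequence along which $\nu_0^T$ converges vaguely to a finite measure $\nu_0$, and set $d\nu_u=\ell_u\,d\nu_0$. Then $\nu_u^T\to\nu_u$ and $\nu_{v_T}^T\to\nu_0$ vaguely.

For $u\in(-\Delta_0,0)$ the sequence $\nu_u^T$ is tight. Indeed, $\nu_u^T(n>n_0)\le T\mathbb P_u(C)/n_0$, and comparison with $\nu_0^T$ and $\nu_{-\Delta_0}^T$ gives

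$$\nu_u^T(n\le n_0,\,|x|>x_0)\le Ge^{ux_0}+Ge^{-(u+\Delta_0)x_0+n_0/2}.$$

Hence, for these $u$,

$$|\nu_u^T|\to|\nu_u|\le G,\qquad\int n\,d\nu_u\le L(-u).\tag{6}$$

*Step 2: the mass jumps at zero.* We have $T/N\ge1$ and $\mathbb P_{v_T}(C,N\le n_0)\le n_0G/T$. Therefore

$$|\nu_{v_T}^T|\ge\nu_{v_T}^T(n\le n_0)+\mathbb P_{v_T}(C)-n_0G/T .$$

By vague convergence, the first term on the right has lower limit at least $\nu_0(n\le n_0)$. Combine this with (5) and (6), and let $n_0\to\infty$. We obtain

$$|\nu_{-\Delta}|\ge|\nu_0|+\alpha\qquad\text{for }0<\Delta<\Delta_0.\tag{7}$$

*Step 3: the extra mass lies at large $n$.* Fix $a\in(0,1)$ and $w>1$ with $wa<1$. Since $\ell_{-\Delta}^w=\ell_{-w\Delta}\,e^{w(w-1)\Delta^2n/2}$, we have

$$\int_{n\le\bar n}\ell_{-\Delta}^w\,d\nu_0\le G\,e^{w(w-1)\Delta^2\bar n/2}\qquad\text{whenever }0<w\Delta<\Delta_0.\tag{8}$$

Put $d_j=e^{-j}$, $n_j=2ae^{2j}\log j$ and $Q_j=\{e^{2j}<n\le n_j\}$.

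The functions $\ell_{-d_j}\mathbf 1(n\le e^{2j})$ tend to $1$ pointwise. By (8) they are bounded in $L^w(\nu_0)$ for large $j$. Uniform integrability gives

$$\nu_{-d_j}(n\le e^{2j})\to|\nu_0|.\tag{9}$$

Each $n$ belongs to at most $1+\frac12\log(2\log i)$ of the sets $Q_3,\dots,Q_i$. Thus $\sum_{j=3}^i\nu_0(Q_j)=O(\log\log i)$. As $wa<1$, it follows that $j^{wa}\nu_0(Q_j)\to0$ along some subsequence. On that subsequence, Hölder's inequality and (8) give

$$\nu_{-d_j}(Q_j)\le G^{1/w}\big(j^{wa}\nu_0(Q_j)\big)^{1-1/w}\to0 .$$

With (7) and (9), this shows that $\nu_{-d_j}(n>n_j)\ge\alpha-o(1)$. By (6),

$$L(d_j)\ge(\alpha-o(1))\,n_j=(2a\alpha-o(1))\,d_j^{-2}\log\log(1/d_j).$$

Let $a\uparrow1$. ∎

### A.3 Proof of Theorem 5

*Feasibility.* The score satisfies

$$I_k\ge u\quad\Longleftrightarrow\quad r_k(u-x)\ge q\,h(x)\text{ for all }x\in\mathbb R.\tag{10}$$

To see this, note that $r_k(z)\le i/m$ exactly when $z>V_{k,i}$. The right side of (10) therefore fails exactly when $u-x>V_{k,i}$ and $qh(x)>i/m$ for some $i$ and $x$. By the definition of $h$, this happens exactly when $u>I_k$.

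Let $j$ and $k$ be two arms with the highest scores, so that $Z_j=I_k$ and $Z_k=I_j$. By (10),

$$\rho\ge\rho_j+\rho_k\ge q\,h(I_j-I_k)+q\,h(I_k-I_j)\ge q .$$

Also $\rho\le K$ and $\frac12\le p\le1$. Hence $m\le1/(2Kc)\le n^*\le M$. The probability in step 2 is at most $Kcm\le\frac12$. All steps are therefore feasible and use at most $T$ pulls.

*Unbiasedness.* Let $\mathcal G$ be generated by the first $m$ rows of the table. Averaging over $J$ gives

$$\mathbb P(\text{step 2 chooses }k\mid\mathcal G)=c\,\tau_k\mathbf 1(\tau_k\le m).\tag{11}$$

So step 3 is reached with conditional probability $p$, and

$$\mathbb E\Big[\frac{\mathbf 1(\text{step 3 chooses }k)}N\,\Big|\,\mathcal G\Big]=p\cdot\frac{\rho_k}\rho\cdot\frac{c\rho}p=c\rho_k.\tag{12}$$

Let $S_n=\sum_{i\le n}(f(X_{i,k})-E_kf)$. The rows after the $m$-th are independent of $\mathcal G$ and of all the algorithm's decisions. Thus (11) and (12) give

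$$\mathbb E[(\hat E_kf-E_kf)\mathbf 1(\kappa=k)]=c\,\mathbb E[S_{\tau_k}\mathbf 1(\tau_k\le m)]+c\,\mathbb E[\rho_kS_m].\tag{13}$$

Condition on the other columns, which fixes $Z_k$. Then $\rho_k$ is the average of $\mathbf 1(\tau_k>m)$ over cyclic shifts of the first $m$ entries of column $k$. These shifts preserve both the law of the column and the value of $S_m$. Hence

$$\mathbb E[\rho_kS_m]=\mathbb E[\mathbf 1(\tau_k>m)S_m],\qquad\mathbb E\rho_k=\mathbb P(\tau_k>m).\tag{14}$$

The right side of (13) is therefore $c\,\mathbb ES_{\tau_k\wedge m}$, which is zero by optional stopping. This proves (a).

*The scores are rarely too low.* We claim that, uniformly over sub-Gaussian arms,

$$\mathbb P(I_j<\mu_j-\eta)=o(1/T).\tag{15}$$

By translation, assume $\mu_j=0$. Fix $x\in[-\epsilon/2,\epsilon/2]$ with $h(x)>0$. Put $t=(q'-q)h(x)/2$ and $l=\lceil m^{1/3}\rceil$. Writing $\bar x_n$ for the running averages of a cyclic shift, define:

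- $U$, the fraction of shifts with $\bar x_n+b_n\ge-x$ for all $n\le l$;
- $U'$, the fraction of shifts with $\bar x_n<-\eta/2$ for some $l<n\le m$.

Since $b_n\ge\epsilon/2\ge-x$, we have $r_j(-x-\eta/2)\ge U-U'$.

By (4), $\mathbb EU\ge q'h(x)$. Changing one reward changes $U$ by at most $l/m$. The bounded differences inequality and Markov's inequality give

$$\mathbb P(U\le\mathbb EU-t)\le e^{-2t^2m/l^2},\qquad\mathbb P(U'\ge t)\le\frac1t\sum_{n>l}e^{-n\eta^2/8}.$$

Both bounds are $o(1/T)$. Outside these two events,

$$r_j(-x-\eta/2)\ge q\,h(x).\tag{16}$$

If $h(x)=0$, then (16) is trivial.

Take a finite grid in $[-\epsilon/2,\epsilon/2]$ that contains both endpoints and has mesh at most $\eta/2$. With probability $1-o(1/T)$, (16) holds on the whole grid. For each $y$ with $h(y)>0$, some grid point $x$ has $x\le y+\eta/2$ and $h(x)\ge h(y)$. Then

$$r_j(-\eta-y)\ge r_j(-x-\eta/2)\ge q\,h(y).$$

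By (10), $I_j\ge-\eta$. This proves (15).

*The error probability.* By (11), (14) and $\rho\ge q$,

$$\mathbb P(\kappa=k)\le c\,\mathbb E[\tau_k\mathbf 1(\tau_k\le m)]+\mathbb P(\tau_k>m)/q.\tag{17}$$

Applying (15) to a best arm shows that $Z_k\ge\mu^*-\eta$ with probability $1-o(1/T)$. On that event, $\tau_k\mathbf 1(\tau_k\le m)\le\sigma_k$, and $\tau_k>m$ implies $\sigma_k>m$. For large $m$,

$$\mathbb P(\sigma_k>m)\le e^{-m(\Delta-\eta-b_m)^2/2}=o(1/T).$$

Since $cm\le1$, (17) is at most $c\,\mathbb E\sigma_k+o(1/T)$. Part (b) follows because $cT\to1/q$ and $\mathbb E\sigma_k\ge1$. ∎

### A.4 Proof of Corollary 6

(a) Let $\mu'$ be obtained by raising $\mu_k$ by $d>\Delta_k$. By (2) and $N_k\le T$,

$$(d^2/2+s)\,T\,\mathbb P_\mu(\kappa=k)\ge(1-e^{-sT})\,\mathbb P_{\mu'}(\kappa=k)\to1 .$$

Let $s\downarrow0$ and $d\downarrow\Delta_k$.

(b) Consistency gives $\mathbb P_v(\kappa=k)\to1$ for each $v>0$. A diagonal argument gives $v_T\to0$ with $\mathbb P_{v_T}(\kappa=k)\to1$. Since $D_T=0$, Theorem 4 applies with $\alpha=1$.

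(c) Fix $\zeta\in(0,\frac12)$. Take $\epsilon=0$, $q=1-\zeta$ and

$$b_n=\sqrt{2(1+\zeta)(D+\log\log(3n))/n}.$$

We check (4) by the standard peeling argument, with ratio $w=1+\zeta/2$. By the sub-Gaussian maximal inequality, the probability that $\bar\xi_n<-b_n$ for some $n\in[w^i,w^{i+1})$ is at most

$$\big(e^D\log(3w^i)\big)^{-(1+\zeta)/w}.$$

For $D$ large, the sum over $i\ge0$ is below $\zeta/2$. So (4) holds with $q'=1-\zeta/2$.

Let $\Delta=\Delta_k$ and $\eta=\zeta\Delta$. Let $n_0(\Delta)$ be the least positive integer such that $b_n\le(1-2\zeta)\Delta$ for all $n\ge n_0(\Delta)$. For these $n$, we have $\mathbb P(\sigma_k>n)\le e^{-n\zeta^2\Delta^2/2}$. Theorem 5 therefore gives the required bound with

$$H(\Delta)=\frac{n_0(\Delta)+2(\zeta\Delta)^{-2}}{1-\zeta}\ \sim\ \frac{2(1+\zeta)}{(1-\zeta)(1-2\zeta)^2}\cdot\frac{\log\log(1/\Delta)}{\Delta^2}\qquad(\Delta\downarrow0).$$

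Choose $\zeta$ small. ∎

### A.5 Proof of Corollary 7

(a) Let $T=\sup_\mu\mathbb E_\mu\mathcal T$, which we may assume finite. Under $\mathbb P_j$, give arm $j$ mean $\epsilon$ and all other arms mean $0$. Under $\mathbb P_{jk}$, give arms $j$ and $k$ mean $\epsilon$ and all others mean $0$.

For each ordered pair $j\ne k$, apply (2) to $\mathbb P_j$ and $\mathbb P_{jk}$ with $C=\{\kappa=k\}$. Sum over pairs, and use $\mathbb P_j(\kappa\ne j)\le\delta$ and $N_k\le\mathcal T$. This gives

$$K\delta\,(\epsilon^2/2+s)\ge\sum_{j<k}\mathbb E_{jk}\big[\mathbf 1(\kappa\in\{j,k\})\,g_s(\mathcal T)\big].$$

Each event on the right has probability at least $1-\delta$. By Jensen's inequality, each summand is at least

$$(1-\delta)\,g_s\Big(\frac T{1-\delta}\Big)\ge\frac{(1-\delta)^2(1-e^{-sT})}T .$$

Taking $s=\log(1/\delta)/T$ gives $\delta\big(\epsilon^2T+2\log(1/\delta)\big)\ge(K-1)(1-\delta)^3$, as claimed.

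(b) For $\epsilon<\frac14$, take

$$a=\epsilon^{-1/2},\quad b_n=\frac\epsilon2+\frac an,\quad q'=1-e^{-2a\epsilon},\quad q=(1-\epsilon)q',\quad\eta=\epsilon^2,\quad\Delta=\epsilon .$$

For $|x|\le\epsilon/2$, put $y=x+\epsilon/2=\epsilon h(x)$. Apply Ville's inequality to the supermartingale $\exp(-2yn\bar\xi_n-2y^2n)$. It shows that the probability in (4) is at least $1-e^{-2ay}$. By concavity, this is at least $q'h(x)$.

Now suppose $\Delta_k\ge\epsilon$. Put $d=\epsilon/2-\epsilon^2$ and $Y_i=d-(X_{i,k}-\mu_k)$. Then

$$\sigma_k\le\sigma:=\min\{n:Y_1+\dots+Y_n>a\},$$

and $\sigma$ has exponential tails. Sub-Gaussianity gives $\mathbb EY_1^4\le C_1$ for an absolute constant $C_1$. Two applications of Wald's identity yield

$$d\,\mathbb E\sigma\le a+\mathbb EY_\sigma\le a+\Big(\mathbb E\sum_{i\le\sigma}Y_i^4\Big)^{1/4}\le a+(C_1\mathbb E\sigma)^{1/4}.$$

Thus $z=d\,\mathbb E\sigma/a$ satisfies $z\le1+(C_1z/(da^3))^{1/4}$. As $\epsilon\to0$ we have $da^3\to\infty$, so $z\le1+o(1)$ uniformly over arms. Since $d\sim\epsilon/2$ and $q\sim2a\epsilon$,

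$$\mathbb E\sigma_k/q\le(1+o(1))\,\epsilon^{-2}.$$

At most $K-1$ arms have $\Delta_k\ge\epsilon$. For small $\epsilon$ and then large $T$, Theorem 5 bounds the total error by $(1+\gamma/2)(K-1)/(\epsilon^2T)$ on all sub-Gaussian instances. Take $T=\lfloor(1+\gamma)(K-1)/(\epsilon^2\delta)\rfloor$. ∎

### A.6 Proof of Corollary 8

(a) Take $k=1$, $\mu_2=0$, and all remaining means equal to $-1$. For $0<u\le1$, the hypothesis gives

$$\mathbb P_{-u}(\kappa=1)\le\frac A{Tu^2},\qquad\mathbb P_u(\kappa=1)\ge1-\frac A{Tu^2}.$$

Put $v_T=\sqrt{2A/T}$. Then $\mathbb P_{v_T}(\kappa=1)\ge\frac12$, and

$$D_T\le T\beta_T\Big(v_T+\int_0^\infty\min\Big\{1,\frac A{Tu^2}\Big\}du\Big)=(2+\sqrt2)\sqrt{AT}\,\beta_T .$$

Suppose that $\sqrt T\beta_T\le1/(7\sqrt A)$ along a subsequence. Theorem 4 then applies to that subsequence with $\alpha\ge\frac12-(2+\sqrt2)/7>0$. This contradicts $L(\Delta)\le A/\Delta^2$.

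(b) Let $C=\{\kappa=k\}$. Since $\Phi\le\mathbb P(C)\le T\Phi$, Lemma 2 gives $\Phi'\le T\bar\beta_T\Phi$. Let $\mu'$ be obtained by raising $\mu_k$ by $d>\Delta_k$. Integrating the differential inequality gives

$$\mathbb P_\mu(C)\ge T^{-1}e^{-T\bar\beta_Td}\,\mathbb P_{\mu'}(C).$$

The lower bound follows from consistency and $\log T=o(T\bar\beta_T)$, on letting $d\downarrow\Delta_k$.

For attainment, put $m=\lceil T\bar\beta_T^{1/2}\rceil$, $M=T-(K-1)m\sim T$ and $\lambda=M\bar\beta_T$. Pull every arm $m$ times, and choose $k$ with probability $\pi_k\propto e^{\lambda\bar X_{m,k}}$. Then pull the chosen arm until it has $M$ rewards.

Here $\Phi=\mathbb E\pi_k/M$ and $0\le\partial\pi_k/\partial\bar X_{m,k}\le\lambda\pi_k$. Since $\mu_k$ is a location parameter, $\Phi'\le\lambda\Phi$. Lemma 2 then gives $B_k\le\lambda/M=\bar\beta_T$. For a best arm $k^*$,

$$\mathbb P_\mu(\kappa=k)\le\mathbb E\,e^{\lambda(\bar X_{m,k}-\bar X_{m,k^*})}=e^{-\lambda\Delta_k+\lambda^2/m}\le e^{-\lambda(\Delta_k-\bar\beta_T^{1/2})}.$$

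This proves both consistency and the matching upper bound. ∎

### A.7 Proof of Proposition 9

We sample all arms in rounds, so that they share one sample size. Put $m=\lfloor\sqrt T\rfloor$, $M=\lfloor T/K\rfloor$ and $c=2/M$, with $T$ large enough that $2Kcm\le1$. For $n=2^i$ with $i\ge0$, let $b_n=\sqrt{2\log(4K(i+1)^2)/n}$. Define

$$\tau_k=\min\Big\{n=2^i\le m:\bar X_{n,k}+b_n<\max_j\bar X_{n,j}\Big\},\qquad p_n=1-c\sum_k\tau_k\mathbf 1(\tau_k\le n).$$

Let $\rho_k$ be the fraction of the $m!$ orderings of the first $m$ rows for which $\tau_k=\infty$, and let $\rho=\sum_k\rho_k$.

After round $n\le m$, the algorithm stops and chooses each arm $k$ with $\tau_k=n$ with probability $cn/p_{n-1}$. These probabilities sum to $1-p_n/p_{n-1}$. Given $\mathcal G$, the algorithm therefore survives round $n$ with probability $p_n\ge\frac12$. If it survives round $m$, it performs step 3 of Section 3.3 with $p=p_m$, and pulls *every* arm up to $N$.

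For feasibility, let $k$ maximize $\bar X_{m,k}$. For each $j$, the differences $X_{i,j}-X_{i,k}$ with $i\le m$ lie in $[-1,1]$ and have nonpositive average. By Hoeffding's inequality for sampling without replacement (Hoeffding, 1963, Section 6), the average of the first $n$ differences in a random ordering exceeds $b_n$ with probability at most $e^{-nb_n^2/2}$. Hence

$$1-\rho_k\le(K-1)\sum_{i\ge0}\frac1{4K(i+1)^2}<\frac12 .$$

So $\rho\ge\frac12$, and $m\le n^*\le M$ as before.

Equations (11) and (12) hold for the early and final choices respectively. Each $\tau_k$ is a stopping time for the rows, and permutations of the first $m$ rows preserve their joint law and all column sums. The argument of (13) and (14) therefore applies with $S_n=\sum_{i\le n}(f(X_{i,j})-E_jf)$ for any arm $j$. It gives

$$\mathbb E[(\hat E_jf-E_jf)\mathbf 1(\kappa=k)]=c\,\mathbb ES_{\tau_k\wedge m}=0 .$$

Finally, let $k^*$ be a best arm, and let $\sigma_k$ be the first $n=2^i$ with $\bar X_{n,k}+b_n<\bar X_{n,k^*}$. For dyadic $n$ with $b_n\le\Delta_k/2$, Hoeffding's inequality gives $\mathbb P(\sigma_k>n)\le e^{-n\Delta_k^2/8}$. Summing over dyadic $n$ gives

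$$\mathbb E\sigma_k=O\big(\Delta_k^{-2}\log(K\log(3/\Delta_k))\big),$$

and also $\mathbb P(\sigma_k>m)=o(1/T)$. As in (17),

$$\mathbb P(\kappa=k)\le c\,\mathbb E\sigma_k+2\,\mathbb P(\sigma_k>m).$$

The error bound follows because $cT\to2K$. ∎
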